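# A short regret analysis of a corrected conditional gradient algorithm for distributed online optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Li, Fang and Dong state that their distributed conditional gradient algorithm has nominal and global regret $O(\log T)$ for smooth, strongly convex losses. This statement is false as published: with the prescribed step-sizes and radii, both regrets can grow linearly. We correct the algorithm and give a short, self-contained proof of both logarithmic bounds. The corrected algorithm still uses one local linear optimisation and one exchange with neighbours per round, and it does not need smoothness. Its constants depend on the oracle parameter $\rho$, and we show that some such dependence is unavoidable. With more oracle calls per round, their number independent of $T$ and of the network, the same proof gives the published constants.

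## 1 | INTRODUCTION

In distributed online optimisation, the nodes of a network face changing local losses and compete with the best fixed decision for the whole network. When projections are available and the losses are strongly convex, distributed gradient descent has regret $O(n^{3/2}(1-\sigma_2)^{-1}\log T)$, where $n$ is the number of nodes and $1-\sigma_2$ is the spectral gap [3]. Accelerated gossip improves the network factors [8].

Conditional gradient methods replace projections by linear optimisation. On general feasible sets, distributed versions attain regret $O(T^{3/4})$ for convex losses [6] and $O(T^{2/3}(\log T)^{1/3})$ for strongly convex losses [7]. A short potential-based proof of the centralised $T^{3/4}$ bound appears in [9]. Garber and Hazan [2] introduced a *local* linear optimisation oracle and obtained logarithmic regret for a single learner.

Shen et al. [1] use this oracle in a network. Their Theorems 1 and 2 assert that the nominal and global regrets satisfy

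$$R(T)\le C_1+C_2\log T,\qquad R^j(T)\le C_1+(C_2+C_3)\log T, \tag{1}$$

where

$$C_1=\frac{nT_0\mu D^2}{2},\quad C_2=\frac{2n(G+\mu D)(G+2\mu D)}{\mu},\quad C_3=\frac{4\alpha n^{3/2}G(G+2\mu D)}{\mu(1-\sigma_2)}.$$

Their step-sizes and oracle radii are

$$\alpha_t=\frac{\alpha}{\sqrt t},\qquad r_t=\frac{2(G+2\mu D)}{\mu(t+T_0)}. \tag{2}$$

Some formulas are damaged in our copy of [1], so $C_3$ and (2) are read from its proofs. Proposition 2 below refutes (1) however these formulas are read. We therefore prove a corrected theorem rather than the literal one.

The contributions are as follows.

1. For a corrected algorithm with the same oracle and communication budget, we prove both $O(\log T)$ bounds with the dependence on $n$ and $\sigma_2$ asserted in (1). In particular, the nominal bound does not involve the spectral gap.
2. The proof rests on one linear recursion and two telescoping sums. The existing tools would combine the error induction of [2] with the comparison to a virtual centralised learner used in [6, 7]. Our proof needs no prescribed error schedule, virtual learner or estimate of matrix powers. It also removes the additive term of order $\mu D^2\rho^4$ in [2].
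3. Two counterexamples show that both the schedule (2) and the constants in (1) need correction.

Several ingredients are known. The quadratic loss models come from [10]. Averaging their linear coefficients over a network follows [4, 5] and, in the strongly convex form used here, [7]. Lemma 1(b) is the contraction argument of [2], and Theorem 1 adapts the be-the-leader argument of [11]. The simplification comes from updating the oracle radius as a running error bound, and from controlling both that radius and the network disagreement by one energy inequality. All these steps are proved below.

Section 2 gives the problem and the algorithm. Section 3 proves the regret bounds, Section 4 presents the counterexamples, and Section 5 concludes.

*Notations and Terminologies:* Vectors carry the Euclidean norm and inner product, and matrices the Frobenius ones. Dropping a node index stacks the local quantities as rows, so $s_t$ has rows $s_{i,t}$. The closed ball with centre $x$ and radius $r$ is $B(x,r)$. All minima are over the feasible set $\mathcal K$.

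## 2 | PROBLEM STATEMENT AND ALGORITHM

### 2.1 | Distributed online convex optimisation

The nodes $V=\{1,\dots,n\}$ of an undirected graph share a closed convex set $\mathcal K\subseteq\mathbb R^d$. In round $t$, node $i$ plays $x_{i,t}\in\mathcal K$, incurs the loss $f_{i,t}(x_{i,t})$ and observes $g_{i,t}=\nabla f_{i,t}(x_{i,t})$. It may exchange one vector with its neighbours per round. The nodes start from an arbitrary common point of $\mathcal K$, which we take as the origin.

### 2.2 | Regret

Let $x^*$ minimise $\sum_{t=1}^T\sum_{i}f_{i,t}$ over $\mathcal K$. The nominal regret and the global regret of node $j$ are

$$R(T)=\sum_{t=1}^T\sum_{i=1}^n\big(f_{i,t}(x_{i,t})-f_{i,t}(x^*)\big),\qquad R^j(T)=\sum_{t=1}^T\sum_{i=1}^n\big(f_{i,t}(x_{j,t})-f_{i,t}(x^*)\big).$$

### 2.3 | A corrected distributed conditional gradient algorithm

**Definition 1** ([2]). A local linear optimisation oracle with parameter $\rho\ge1$ takes $x\in\mathcal K$, $r>0$ and $g\in\mathbb R^d$. It returns $p=\mathrm{LLOO}(x,r,g)\in\mathcal K$ such that $\|p-x\|\le\rho r$ and $\langle g,p\rangle\le\langle g,y\rangle$ for all $y\in B(x,r)\cap\mathcal K$.

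Fix $T_0>0$ and a number $m\ge1$ of oracle calls per round. The budget of [1] is $m=1$. With $\mu$, $G$ and $W$ as in Assumptions 1–3 below, put

$$\lambda_t=\mu(t+T_0),\qquad \eta=\frac1{2\rho^2},\qquad q=1-\frac1{8\rho^2},\qquad\theta=q^m.$$

**ALGORITHM 1** (at node $i$)

Initialise $x_{i,1}=0$, $s_{i,0}=0$ and $r_{i,0}=0$. For $t=1,2,\dots$:

1. Play $x_{i,t}$ and observe $g_{i,t}$.
2. Exchange $s_{i,t-1}$ with the neighbours and set $\delta_{i,t-1}=\frac12\sum_jW_{ij}(s_{i,t-1}-s_{j,t-1})$.
3. Set $s_{i,t}=s_{i,t-1}-\delta_{i,t-1}+g_{i,t}-\mu x_{i,t}$.
4. Set $r_{i,t}=\theta r_{i,t-1}+(G+\|\delta_{i,t-1}\|)/\lambda_t$.
5. Starting from $z=x_{i,t}$, for $k=0,\dots,m-1$ update
$$z\leftarrow z+\eta\big(\mathrm{LLOO}(z,\;q^kr_{i,t},\;s_{i,t}+\lambda_tz)-z\big).$$
6. Set $x_{i,t+1}=z$.

Every iterate is a convex combination of feasible points and is therefore feasible. Neither $T$ nor the spectral gap is an input.

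## 3 | REGRET ANALYSIS

We use the assumptions of [1], without smoothness.

**Assumption 1.** For some $\mu>0$, every loss $f=f_{i,t}$ satisfies
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2\qquad(x,y\in\mathcal K).$$
Here $\nabla f(x)$ may be a chosen subgradient.

**Assumption 2.** The diameter of $\mathcal K$ is at most $D$, and $\|\nabla f_{i,t}\|\le G$ on $\mathcal K$, where $D,G>0$. In particular, the losses are $G$-Lipschitz on $\mathcal K$.

**Assumption 3.** The graph is connected. The matrix $W$ is symmetric and doubly stochastic, and its off-diagonal entries are positive exactly on the edges.

For $n\ge2$, the second largest eigenvalue $\sigma_2$ of $W$ is thus less than $1$. Put $L=(I-W)/2$ and $P=I-L$. Then $0\preceq L\preceq I$, the matrix $P$ is doubly stochastic, and $\delta_t=Ls_t$. We also write

$$A=\frac{2G+\mu D}{1-\theta},\qquad\Lambda=\sum_{t=1}^T\frac1{\lambda_t}\le\frac1\mu\log\Big(1+\frac T{T_0}\Big).$$

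### 3.1 | Auxiliary lemmas

Let $F$ be a quadratic with Hessian $\lambda I$, where $\lambda>0$, and let $y$ be its minimiser over $\mathcal K$. First-order optimality gives

$$F(u)-F(y)\ge\tfrac\lambda2\|u-y\|^2\qquad(u\in\mathcal K). \tag{3}$$

For $r\ge0$, call $x\in\mathcal K$ **$r$-accurate for $F$** if $F(x)-\min F\le\lambda r^2/2$. By (3), this implies $\|x-y\|\le r$.

The first lemma says that a linear perturbation adds to $r$, while an oracle step multiplies $r$ by $q$.

**Lemma 1.** *Let $x$ be $r$-accurate for $F$.*

*(a) For any $a\in\mathbb R^d$, the point $x$ is $\big(r+\frac{\|a\|}{\lambda+\mu}\big)$-accurate for $F+\frac\mu2\|\cdot-x\|^2+\langle a,\cdot\rangle$.*

*(b) If $r>0$ and $p=\mathrm{LLOO}(x,r,\nabla F(x))$, then $x+\eta(p-x)$ is $qr$-accurate for $F$.*

*Proof.* (a) Put $H=F+\frac\mu2\|\cdot-x\|^2$ and $\lambda'=\lambda+\mu$, and let $y'$ minimise $H$. Since $H(x)=F(x)$ and $H\ge F$, the point $x$ is $r$-accurate for $H$. For $u\in\mathcal K$, put $w=\|u-y'\|$, so that $\|x-u\|\le r+w$. By (3) for $H$,

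$$H(x)-H(u)+\langle a,x-u\rangle\le\frac{\lambda'}2(r^2-w^2)+\|a\|(r+w)\le\frac{\lambda'}2\Big(r+\frac{\|a\|}{\lambda'}\Big)^2.$$

The last step maximises over $w$.

(b) Since $y\in B(x,r)\cap\mathcal K$, Definition 1 and convexity give
$$\langle\nabla F(x),p-x\rangle\le\langle\nabla F(x),y-x\rangle\le F(y)-F(x).$$
Expanding the quadratic and using $\|p-x\|\le\rho r$, we obtain

$$F(x+\eta(p-x))-F(y)\le(1-\eta+\eta^2\rho^2)\frac{\lambda r^2}2=\Big(1-\frac1{4\rho^2}\Big)\frac{\lambda r^2}2\le\frac{\lambda(qr)^2}2.\qquad\square$$

Define the loss models

$$\ell_{i,t}(x)=f_{i,t}(x_{i,t})+\langle g_{i,t},x-x_{i,t}\rangle+\tfrac\mu2\|x-x_{i,t}\|^2.$$

By Assumption 1, $\ell_{i,t}\le f_{i,t}$ on $\mathcal K$. Accumulate them over the network by

$$F_{i,0}(x)=\tfrac{\lambda_0}2\|x\|^2,\qquad F_{i,t}=\sum_jP_{ij}F_{j,t-1}+\ell_{i,t}. \tag{4}$$

Comparison with Step 3 shows that $\nabla F_{i,t}(x)=s_{i,t}+\lambda_tx$. Let $y_{i,t}$ minimise $F_{i,t}$ over $\mathcal K$. The next lemma shows that each node tracks this point.

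**Lemma 2.** *For all $i$ and $t\ge1$, we have $\|x_{i,t}-y_{i,t}\|\le r_{i,t}$ and $\|x_{i,t+1}-y_{i,t}\|\le\theta r_{i,t}$.*

*Proof.* Suppose that $x_{i,t}$ is $\theta r_{i,t-1}$-accurate for $F_{i,t-1}$, as it is for $t=1$. By Step 3, up to an additive constant,

$$F_{i,t}=F_{i,t-1}+\tfrac\mu2\|\cdot-x_{i,t}\|^2+\langle g_{i,t}-\delta_{i,t-1},\cdot\rangle.$$

By Lemma 1(a) and Step 4, $x_{i,t}$ is $r_{i,t}$-accurate for $F_{i,t}$. By $m$ applications of Lemma 1(b), $x_{i,t+1}$ is $\theta r_{i,t}$-accurate for $F_{i,t}$. This closes the induction, and (3) gives both claims. $\square$

The following is the only estimate needed on the network dynamics.

**Lemma 3** (Network error). *We have*

$$\sum_{t=1}^T\frac{\|\delta_t\|}{\lambda_t}\le\sqrt n\,(G+\mu D)\Lambda,\qquad\sum_{t=1}^T\|r_t\|\le\sqrt n\,A\Lambda.$$

*Proof.* Put $b_t=g_t-\mu x_t$ and $M=\sqrt n\,(G+\mu D)$. Since $0\in\mathcal K$, we have $\|b_t\|\le M$. Let $E_t=\langle s_t,Ls_t\rangle$ and $v=s_t-s_{t-1}=b_t-\delta_{t-1}$. As $L\preceq I$,

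$$E_t-E_{t-1}=2\langle\delta_{t-1},v\rangle+\langle v,Lv\rangle\le2\langle\delta_{t-1},v\rangle+\|v\|^2=\|b_t\|^2-\|\delta_{t-1}\|^2.$$

Sum over $t\le\tau$. We have $E_0=0$, and $E_\tau\ge\|\delta_\tau\|^2$ because $L\succeq L^2$. Hence $\sum_{t=1}^\tau\|\delta_t\|^2\le\tau M^2$. By Cauchy–Schwarz,
$$\sum_{t=1}^\tau(\|\delta_t\|-M)\le0\qquad\text{for every }\tau.$$
The weights $1/\lambda_t$ are positive and decreasing, so summation by parts gives the first claim.

Step 4 implies $\|r_t\|\le\theta\|r_{t-1}\|+(\sqrt n\,G+\|\delta_{t-1}\|)/\lambda_t$. Sum this inequality, using $r_0=0$, $\delta_0=0$, $\lambda_t\ge\lambda_{t-1}$ and the first claim. The result is $(1-\theta)\sum_t\|r_t\|\le(\sqrt n\,G+M)\Lambda$, which is the second claim. $\square$

### 3.2 | Regret bound

**Theorem 1.** *Under Assumptions 1–3, for every $T\ge1$, Algorithm 1 satisfies*

$$R(T)\le C_1+nGA\Lambda.$$

*Proof.* By Lemma 2, $\ell_{i,t}(y_{i,t})\ge f_{i,t}(x_{i,t})-Gr_{i,t}$. Evaluating (4) at $y_{i,t}$ therefore gives

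$$\min F_{i,t}\ge\sum_jP_{ij}\min F_{j,t-1}+f_{i,t}(x_{i,t})-Gr_{i,t}.$$

The columns of $P$ sum to one and $\min F_{i,0}=0$, so the sum over $i$ and $t$ telescopes. The same holds for (4) evaluated at $x^*$. Thus

$$\sum_{t,i}\big(f_{i,t}(x_{i,t})-Gr_{i,t}\big)\le\sum_i\min F_{i,T}\le\sum_iF_{i,T}(x^*)=\frac{n\lambda_0}2\|x^*\|^2+\sum_{t,i}\ell_{i,t}(x^*).$$

The right side is at most $C_1+\sum_{t,i}f_{i,t}(x^*)$. Finally, Lemma 3 gives $\sum_{t,i}r_{i,t}\le\sqrt n\sum_t\|r_t\|\le nA\Lambda$. $\square$

For $n=1$ the two regrets coincide. For larger networks we have the following bound.

**Theorem 2.** *Under Assumptions 1–3, for $n\ge2$, every node $j$ and every $T\ge1$, Algorithm 1 satisfies*

$$R^j(T)\le C_1+nGA\Lambda+n^{3/2}G\Big(\theta A+\frac{2\sqrt2\,(G+\mu D)}{1-\sigma_2}\Big)\Lambda.$$

*Proof.* Let $\bar s_t$ be the matrix whose rows all equal the mean of the $s_{i,t}$. The smallest nonzero eigenvalue of $L$ is $(1-\sigma_2)/2$, so $\|s_t-\bar s_t\|\le2\|\delta_t\|/(1-\sigma_2)$.

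The point $y_{i,t}$ is the projection of $-s_{i,t}/\lambda_t$ onto $\mathcal K$. Since projection is nonexpansive,

$$\|y_{i,t}-y_{j,t}\|\le\frac{\|s_{i,t}-s_{j,t}\|}{\lambda_t}\le\frac{\sqrt2\,\|s_t-\bar s_t\|}{\lambda_t}\le\frac{2\sqrt2\,\|\delta_t\|}{(1-\sigma_2)\lambda_t}.$$

Cauchy–Schwarz gives $\sum_{i\ne j}(r_{i,t}+r_{j,t})\le\sqrt{n(n-1)}\,\|r_t\|\le n\|r_t\|$. By Lemma 2,

$$\sum_i\|x_{i,t+1}-x_{j,t+1}\|\le n\theta\|r_t\|+\frac{2\sqrt2\,n\|\delta_t\|}{(1-\sigma_2)\lambda_t}. \tag{5}$$

The losses are $G$-Lipschitz, so
$$R^j(T)-R(T)\le G\sum_{t=1}^T\sum_i\|x_{i,t}-x_{j,t}\|.$$
The term $t=1$ vanishes. Bound the others by (5), then apply Lemma 3 and Theorem 1. $\square$

**Corollary 1.** *Let $T\ge2$ and $T_0\ge2$.*

*(a) With one oracle call per round,*

$$R(T)\le C_1+8\rho^2C_2\log T,$$

$$R^j(T)\le C_1+\Big[8\rho^2C_2+\frac{n^{3/2}G}\mu\Big(8\rho^2(2G+\mu D)+\frac{2\sqrt2\,(G+\mu D)}{1-\sigma_2}\Big)\Big]\log T.$$

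*(b) With $m\ge8\rho^2\log\big(2+\frac{2G}{\mu D}\big)$ calls per round, both inequalities in (1) hold as written. Here $C_3$ is evaluated at $\alpha=1$, the value used in the experiments of [1].*

*Proof.* Since $1+T/T_0\le T$, we have $\Lambda\le\mu^{-1}\log T$.

For (a), substitute $A=8\rho^2(2G+\mu D)$ and use $nG(2G+\mu D)/\mu\le C_2$.

For (b), we have $\theta\le e^{-m/(8\rho^2)}\le\mu D/(2G+2\mu D)$. Hence $A\le2(G+\mu D)$, which gives $nGA/\mu\le C_2$. Also $\theta A\le\mu D\le2\mu D/(1-\sigma_2)$. The bound with $C_3$ now follows from $2\mu D+2\sqrt2(G+\mu D)\le4(G+2\mu D)$. $\square$

## 4 | COUNTEREXAMPLES

Both examples concern the one-call update of [1],

$$x_{i,t+1}=x_{i,t}+\alpha_t(p_{i,t}-x_{i,t}),\qquad p_{i,t}=\mathrm{LLOO}(x_{i,t},r_t,c_{i,t}). \tag{6}$$

In this section $r_t$ is a scalar radius. The query vectors $c_{i,t}$ may be computed from the observed losses in any way, and the network is arbitrary. All nodes receive the same loss $f_t$, which is $1$-smooth and $1$-strongly convex with gradient norm at most $2$ on $\mathcal K$.

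### 4.1 | The published schedule

**Proposition 1.** *Suppose that the prescribed sequences satisfy $\sum_t\alpha_tr_t<\infty$, as (2) does for all $\alpha$ and $T_0$. On $\mathcal K=[-1,1]$, for every oracle, there are losses for which (6) has $R(T)=\Omega(T)$ and $\max_jR^j(T)=\Omega(T)$.*

*Proof.* Choose $t_0$ with $\rho\sum_{t\ge t_0}\alpha_tr_t\le\frac12$. From round $t_0$ onwards, each node stays within $\frac12$ of $x_{i,t_0}$.

Let $f_t(x)=x^2/2$ for $t<t_0$. Choose $c\in\{-1,1\}$ such that $|x_{i,t_0}-c|\ge1$ for at least half of the nodes, and let $f_t(x)=(x-c)^2/2$ for $t\ge t_0$.

Each of these nodes loses at least $1/8$ in every round $t\ge t_0$. The fixed decision $c$ loses at most $t_0/2$ per node in total. All losses are nonnegative, so $R(T)$, and $R^j(T)$ for each such node $j$, are at least $n(T-t_0)/16-nt_0/2$. $\square$

**Remark 1.** The argument of [1] already fails in its Lemma 2, which places the iterate within $O(1/t)$ of the minimiser of the local model. That proof uses only feasibility of the iterate, so it would place all of $\mathcal K$ within $O(1/t)$ of one point.

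### 4.2 | Dependence on the oracle parameter

For fixed $T_0$, no other schedule can rescue the constants in (1). The proof uses the familiar sparsity obstruction for conditional gradient methods (see [12]).

**Proposition 2.** *Given $n$ and $T$, let $\mathcal K$ be the probability simplex in $\mathbb R^d$ with $d=2nT$, and let the nodes start at a vertex. There is an oracle with $\rho=\sqrt d$ such that, for any step-sizes in $[0,1]$ and any radii, some losses force (6) to satisfy*

$$R(T)\ge\sqrt{nT/2}=\rho/2,\qquad R^j(T)\ge\rho/2\quad\text{for all }j.$$

*Proof.* Given a query $(x,r,g)$, let $y$ minimise $\langle g,\cdot\rangle$ over $\{y\in\mathcal K:\|y-x\|_1\le\sqrt d\,r\}$. This set contains $B(x,r)\cap\mathcal K$. Let $k$ index a smallest coordinate of $g$, and return

$$p=x\wedge y+\tfrac12\|y-x\|_1\,e_k,$$

where $\wedge$ is the coordinatewise minimum. Then $p\in\mathcal K$, $\langle g,p\rangle\le\langle g,y\rangle$ and $\|p-x\|\le\|y-x\|_1\le\sqrt d\,r$. This is a valid oracle, and each call adds at most one coordinate to the support.

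Let $S_t$ be the union of the supports of all decisions up to round $t$, so that $|S_t|\le nt$. Take

$$f_t(x)=\tfrac12\|x\|^2-\frac1{\sqrt d}\sum_{k\notin S_t}x(k).$$

For $t\le T$, each decision is supported in $S_t$, so $f_t(x_{i,t})\ge1/(2nT)$. If $u$ is uniform on $nT$ coordinates outside $S_T$, then $f_t(u)=1/(2nT)-1/\sqrt d$. Both regrets are therefore at least $nT/\sqrt d=\sqrt{nT/2}$. $\square$

Here $\mu=1$, $G=2$ and $D=\sqrt2$ for every $T$. With the network, $\alpha$ and $T_0$ fixed, this contradicts (1) for large $T$.

## 5 | CONCLUSION

The regret theorems of [1] do not hold for the published algorithm. Their intended conclusion, logarithmic nominal and global regret with one local oracle call and one exchange per round, holds for Algorithm 1, even for non-smooth losses. The coefficient of $\log T$ then carries a factor of order $\rho^2$, which additional local calls remove. Proposition 2 shows that a bound for the one-call update must depend on $\rho$, but it does not show that the factor $\rho^2$ is optimal.
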